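# Auxiliary Actions in Derivations of Causal Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

A do-calculus derivation of the effect of $X$ on $Y$ often passes through hypothetical actions on other variables. We ask which of these actions are needed, and how many at a time. We show that every derivation contains a winning play of a reversible game on the diagram. This gives a complete polynomial-time criterion for deriving an effect when actions are confined to a prescribed set of variables. In contrast, deciding whether $k$ simultaneous actions suffice is PSPACE-hard, even when the front-door argument succeeds with $k+1$. Saving that one action can raise the number of rule applications from five to exponentially many.

## 1 Introduction

Suppose we wish to convince a plant manager that the effect of opening a valve can be predicted from last year's records. The valve affects the output through several temperatures, so we offer the front-door argument. Halfway through, it asks the manager to imagine that the valve and all the temperatures are clamped at once. The manager objects that nobody can clamp those temperatures, and that neither the question nor the answer mentions doing so. Can the argument be rewritten without these actions, or at least with fewer of them?

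Such *auxiliary actions* are central to [Galles and Pearl, 1995]. Condition 4 of that paper introduces one and later removes it, and the proposed necessity proof is a case analysis of how an extra hat $\hat z$ can enter and leave $P(y|\hat x)$. The calculus was later proved complete [Huang and Valtorta, 2006, Shpitser and Pearl, 2006], building on the factorization of [Tian and Pearl, 2002]. Those proofs place hats on as many variables as is convenient.

Subsequent work has automated the search for derivations [Tikka *et al.*, 2021], analyzed the formulas produced [Lodato *et al.*, 2026], and shown the calculus incomplete for more general data sources [Kivva *et al.*, 2026]. The legitimacy of acting on non-manipulable variables is discussed in [Pearl, 2019]. Restricted sets of interventions also appear in [Bareinboim and Pearl, 2012, Akbari *et al.*, 2022], but there they are experiments that supply data. Our data are always observational, and the restriction is on the proof. We know of no earlier lower bounds on the actions that a proof must mention.

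We show that auxiliary actions are governed by a one-player game on the diagram (Theorem 2). The game decides in polynomial time whether hats on a given set $M$ suffice (Theorem 3). The classical criterion for derivability is the case in which $M$ contains every variable. The game also shows that the number of simultaneous hats is PSPACE-hard to minimize, and that minimizing it can make derivations exponentially long (Theorems 4 and 5).

The game generalizes the reversible pebble game of [Bennett, 1989], proved PSPACE-complete in [Chan, 2013]. Our questions parallel those studied for the width of resolution proofs [Atserias and Dalmau, 2008, Berkholz, 2012].

## 2 Notation and Technical Background

### 2.1 Diagrams, theories, and components

A *diagram* $G$ has a set $V$ of observed nodes, an acyclic set of arrows, and a set of arcs $u\leftrightarrow v$. In a *causal theory* for $G$, each node is a function of its parents, a private disturbance, and one unobserved variable for each incident arc. The unobserved variables and disturbances are mutually independent. Observed variables have finite domains and a positive joint distribution.

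We write $P_S(A|W)$ for the term $P(a|\hat s,w)$, and call $S$ its *hat set*. The symbol $\sum_B$ sums over the values of $B$. An equation is asserted for all values of its free variables.

The *components* of a set $A\subseteq V$ are its connected components under the arcs that lie inside $A$. For $B$ disjoint from $S$, let $\mathrm{An}_S(B)$ be the set of ancestors of $B$ in $G-S$, including $B$. A set $A$ is *$S$-ancestral* if $\mathrm{An}_S(A)=A$.

A walk is *open given $K$* if all its colliders are in $K$ and none of its non-colliders are. Two sets are $d$-separated by $K$ exactly when no open walk joins them. We use the following standard consequence.

**Lemma 1** *Let $A,B,K$ be disjoint. Suppose a walk from $A$ to $B$ has no non-collider in $K$, and each of its colliders is an ancestor of $A\cup B\cup K$. Then $K$ does not $d$-separate $A$ from $B$.*

**Proof.** From a collider $v\notin K$, follow a directed path until it first meets $A\cup B\cup K$. If it ends in $K$, insert it into the walk as a round trip. If it ends in $A$ (or $B$), use it in place of the part of the walk before (or after) $v$. Each operation reduces the number of collider occurrences outside $K$. □

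### 2.2 Action calculus

Let $G_{\overline S}$ be $G$ without the arrows into $S$ and the arcs at $S$. Let $G'$ be $G$ with a new parent $F_z$ for each $z\in Z$. We state the rules in their equivalent form on $G'$, which is also used in the appendix of [Galles and Pearl, 1995].

**Theorem 1** [Pearl, 1995] *For disjoint $A,S,Z,W\subseteq V$, every theory for $G$ satisfies:*

**Rule 1** $\;P_S(A|Z,W)=P_S(A|W)$ if $(A\perp\!\!\!\perp Z\mid S,W)$ in $G_{\overline S}$.

**Rule 2** $\;P_{S\cup Z}(A|W)=P_S(A|Z,W)$ if $(A\perp\!\!\!\perp F_Z\mid S,Z,W)$ in $G'_{\overline S}$.

**Rule 3** $\;P_{S\cup Z}(A|W)=P_S(A|W)$ if $(A\perp\!\!\!\perp F_Z\mid S,W)$ in $G'_{\overline S}$.

An *expression* is built from terms by arithmetic and summation. An *interpretation* assigns to each $S$ and each value of $S$ an arbitrary positive distribution on $V\setminus S$. It need not come from a theory.

**Definition 1** *(derivation) An* ordinary derivation *is a finite list of equations between expressions. Each equation is an instance of Rules 1–3, or holds in every interpretation that satisfies the preceding equations. A* derivation of $P_X(Y)$ *ends by equating this term to a hat-free expression.*

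This admits all the usual probabilistic and algebraic manipulations. Derivations must be correct for all finite domains, although our lower bounds need only binary ones.

As in the completeness theorems, terms mention observed variables only. This matters: by reasoning explicitly about the unobserved confounder, one can obtain the front-door formula without acting on the mediator [Didelez, 2018].

We also consider a stronger system, in which everything that does not change the hat set is free.

**Definition 2** *(extended derivation) An* extended derivation *may also use any equation that holds in every theory for $G$ and whose terms all have the same hat set.*

The Verma constraints of a single distribution are examples of such equations.

**Definition 3** *(width) A derivation is* within *a family $\mathcal H$ if all its hat sets belong to $\mathcal H$. Its* width *is the size of its largest hat set.*

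## 3 A Graphical Criterion for Auxiliary Actions

Fix disjoint nonempty sets $X,Y\subseteq V$, and let $D=\mathrm{An}_X(Y)$. We associate a game with each component $C$ of $D$.

**Definition 4** *(hat game) A* position *is a set $S\subseteq V\setminus C$. Let $T_S$ be the component of $\mathrm{An}_S(C)$ that contains $C$. Two positions $S\subsetneq S'$ form a* move *if*
$$S'\cap T_S=\emptyset .$$
*A move can be made in either direction. A* winning play *is a sequence of moves from $\emptyset$ to $X$.*

Note that $T_X=C$, and that $S\subseteq S'$ implies $T_{S'}\subseteq T_S$. Every move therefore splits into moves that change one node. A hat may be placed on $z$, or removed from it, when the *other* hats leave no path of arcs from $z$ to $C$ among the ancestors of $C$.

Call $G$ *fully mediated* if no arrow joins two nodes in the same component of $V$.

**Theorem 2** *Let $\mathcal H$ be a family of subsets of $V$ that contains $X$ and is closed under taking subsets.*

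1. *$P_X(Y)$ has an extended derivation within $\mathcal H$ if and only if the game of every component of $D$ can be won using positions in $\mathcal H$.*
2. *If $G$ is fully mediated, the same criterion holds for ordinary derivations.*
3. *In any diagram, given any ordinary or extended derivation of $P_X(Y)$, each of the games has a winning play in which every move is the pair of hat sets of an instance of Rule 2 or 3 in that derivation.*

For example, let $x\to z_i\to y$ for $i=1,\dots,k$, and $x\leftrightarrow y$. In the game of $\{y\}$, the node $x$ cannot receive a hat until every $z_i$ has one. The manager's request therefore cannot be met in this diagram.

Next consider the napkin diagram, $w\to r\to x\to y$ with $w\leftrightarrow x$ and $w\leftrightarrow y$. Its game is won by the play $\emptyset,\{r\},\{r,x\},\{x\}$, and cannot be won without a hat on $r$. Here the indispensable action is on an *ancestor* of $x$, the possibility rejected in Case IB of [Galles and Pearl, 1995].

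**Proof of Theorem 2**

We begin with sufficiency, which rests on two lemmas proved at the end of the section.

Say that $T$ is *$S$-closed* if it is a union of components of some $S$-ancestral set. Equivalently, $T$ is disjoint from $S$ and is a union of components of $\mathrm{An}_S(T)$. Fix a topological order of $G$. For $v\in T$, let $K_v$ be the component of $T_{\le v}$ containing $v$, and put
$$B_v=(K_v\cup \mathrm{pa}(K_v))\setminus\{v\},\qquad Q_S[T]=\prod_{v\in T}P_S(v\mid B_v\setminus S).$$
As an expression, $Q_S[T]$ is the product of the corresponding expressions for the components of $T$.

The first lemma restates identities of [Tian and Pearl, 2002], keeping track of the hats needed to derive them.

**Lemma 2** *Let $T$ be a union of components of an $S$-ancestral set $A$. The equations below have ordinary derivations. Those in (a) and (c) use only the hat set $S$, and that in (b) uses only subsets of $S'$.*

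*(a) $Q_S[T]=\prod_{v\in T}P_S(v\mid A_{<v})$.*

*(b) $Q_S[T]=Q_{S'}[T]$, whenever $S\subseteq S'$ and $S'\cap T=\emptyset$.*

*(c) If $A'$ is $S$-ancestral, $U=T\cap A'$, and $T'$ is a component of $U$, then*
$$Q_S[U]=\sum_{T\setminus U}Q_S[T],\qquad Q_S[T']=\prod_{v\in T'}\frac{\sum_{U_{>v}}Q_S[U]}{\sum_{U_{\ge v}}Q_S[U]} .$$

**Definition 5** *($M$-hedge) Let $X\subseteq M\subseteq V$. An $M$-hedge for $C$ is a set $H\supsetneq C$ that has a single component and satisfies $H\subseteq\mathrm{An}_{M\setminus H}(C)$.*

For $M=V$ this is the familiar obstruction of [Shpitser and Pearl, 2006], in which each node of $H$ reaches $C$ by a directed path inside $H$. In general these paths may leave $H$ through nodes that cannot receive hats.

**Lemma 3** *If $C$ has an $M$-hedge, its game cannot be won using subsets of $M$. Otherwise, for each position $S\subseteq M$ there is an ordinary derivation, with hats only in $M$, of an equation*
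$$Q_X[C]=\Phi_S\big(Q_S[T_S]\big),$$
*where $\Phi_S$ is built from products, quotients, and sums over nodes of $T_S$.*

By Lemma 2(a) and the chain rule,
$$P_X(Y)=\sum_{D\setminus Y}\ \prod_{C}Q_X[C] \tag{1}$$
is derivable using only the hat set $X$. It suffices to remove the hats from each $Q_X[C]$.

**Sufficiency in part 1.** Since the game can be won, $C$ has no $V$-hedge. Apply Lemma 3 with $M=V$, and put $E_S=\Phi_S(Q_S[T_S])$. By soundness, $E_S=Q_X[C]$ holds in every theory.

Let $S\subsetneq S'$ be a move of the winning play. Lemma 2(b) gives
$$E_S=\Phi_S(Q_{S'}[T_S])$$
within $\mathcal H$. The equation $\Phi_S(Q_{S'}[T_S])=E_{S'}$ holds in every theory and has the single hat set $S'$, so an extended derivation may use it. The same is true of $E_X=Q_X[C]$, with hat set $X$. Chaining these equations along the play equates $Q_X[C]$ with the hat-free expression $E_\emptyset$.

**Sufficiency in part 2.** Now put $E_S=\sum_{T_S\setminus C}Q_S[T_S]$, so that $E_X$ is $Q_X[C]$. For a move $S\subsetneq S'$, let $U=T_S\cap\mathrm{An}_{S'}(C)$. Then $T_{S'}$ is a component of $U$. Parts (b) and (c) of Lemma 2 give
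$$E_S=\sum_{T_S\setminus C}Q_{S'}[T_S]=\sum_{U\setminus C}Q_{S'}[T_{S'}]\;Q_{S'}[U\setminus T_{S'}].$$
No arrow joins two nodes of $U$, so the first factor does not mention $U\setminus T_{S'}$. The second factor sums to one over that set. Hence $E_S=E_{S'}$ has an ordinary derivation within $\mathcal H$, and we chain these equations as before.

**Part 3 and necessity.** Part 3 implies necessity in parts 1 and 2. Fix a derivation and a component $C$. Let $\mathcal U$ be the set of positions reachable from $X$ by moves that occur as pairs of hat sets in the derivation's instances of Rules 2 and 3. Suppose $\emptyset\notin\mathcal U$. We splice two theories into an interpretation that refutes the derivation.

*The two theories.* We use parity equations, in the manner of [Shpitser and Pearl, 2006]. For each $u\in D\setminus Y$ choose a child $c(u)\in D$. All variables are binary, and each node obeys
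$$v=\varepsilon_v\oplus\bigoplus_{u:\,c(u)=v}u .$$
For $v\notin C$, the $\varepsilon_v$ are independent and equal 1 with probability $1/3$. Put an independent fair bit on each arc of a spanning tree of $C$. For $v\in C$, let $\varepsilon_v$ be the parity of the bits at $v$. At one node $c_0\in C$, add to this parity a private bit $\eta$.

In theory 0 we set $P(\eta=1)=1/3$, and in theory 1 we set $P(\eta=1)=2/3$. Both theories are positive. In both, any proper subfamily of $(\varepsilon_v)_{v\in C}$ is uniform, and the whole family has parity $\eta$. Under an action on $X$, the parity of $Y$ is $\bigoplus_{v\in D}\varepsilon_v$. Its bias is $\pm3^{-1-|D\setminus C|}$, with opposite signs in the two theories. So they disagree on $P_X(Y)$.

**Claim.** *Consider an instance of Rule 2 or 3 with hat sets $S\subsetneq S'=S\cup Z$. If these do not form a move, then its left side $P_{S'}(A|W)$ is the same in both theories.*

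Suppose the left side differs. Then $C\subseteq\mathrm{An}_{S'}(A\cup W)$. Otherwise, under the action on $S'$, the variables $A\cup W$ would be functions of a family of $\varepsilon$'s with the same law in both theories. In particular $S$ and $S'$ are positions. Since they do not form a move, there is a node $z\in Z\cap T_S$.

Draw $\eta$ as a parent of $c_0$. The theories differ only in the law of $\eta$, so $S'\cup W$ does not $d$-separate $A$ from $\eta$ in $G_{\overline{S'}}$. Take an open walk from $A$ to $\eta$, stopped at its first visit to $\eta$. It avoids $S'$, since those nodes could only be non-colliders. Replace its last edge $c_0\leftarrow\eta$ by
$$c_0\leftrightarrow\cdots\leftrightarrow z\leftarrow F_z,$$
using arcs inside $T_S$.

The result is a walk in $G'_{\overline S}$ with no non-collider in $S\cup Z\cup W$. Its old colliders lie in $W$. Its new colliders lie in $T_S\subseteq\mathrm{An}_S(C)\subseteq\mathrm{An}_S(A\cup W)$. By Lemma 1, the conditions of both Rule 2 and Rule 3 fail. This contradiction proves the claim.

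*The splice.* Interpret $P_S$ by theory 1 if $S\in\mathcal U$, and by theory 0 otherwise. Instances of Rule 1 and the equations of Definition 2 hold, because each involves one hat set and hence one theory. An instance of Rule 2 or 3 also holds if its two hat sets receive the same theory.

If an instance in the derivation has hat sets that receive different theories, then these sets do not form a move, by the definition of $\mathcal U$. By the claim we may evaluate its left side in the theory assigned to its right side, so this instance holds too.

Thus the splice satisfies the whole derivation, as does theory 0. The two agree on all hat-free terms, because $\emptyset\notin\mathcal U$. They disagree on $P_X(Y)$, because $X\in\mathcal U$. This contradicts the last line of the derivation. □

**Proof of Lemma 2**

Let $v\in T$. We first show that, in $G'_{\overline S}$, the set $S\cup B_v$ separates $v$ from $A_{<v}\setminus B_v$, and from $F_z$ for every $z\notin T\cup S$.

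An unblocked path from $v$ to such a node consists of ancestors of its endpoints and of the conditioning set. It also avoids $S$. So it lies in $A_{\le v}\cup\{F_z\}$. As long as it follows arcs from $v$, it stays in $K_v$. Its other endpoint is outside $K_v$, so it has a first arrow, at some node $t\in K_v$. There are two cases.

- The arrow leaves $t$. Then $t\ne v$, since $v$ has no child in $A_{\le v}$, and $t$ is a non-collider in $B_v$.
- The arrow enters $t$. Its tail is not $F_z$, since $z\notin T$, so the tail is a non-collider in $B_v$.

In both cases the path is blocked.

Part (a) now follows by applying Rule 1 to each factor. For (b), add the nodes $z\in S'\setminus S$ one at a time, noting that $T$ remains closed. Apply Rule 2 to the factor of $v$ if $z\in B_v$, and Rule 3 otherwise.

For (c), observe that the proof of (a) works for any topological order of $A$. Any two such orders are linked by swaps of consecutive nodes. A swap of two nodes of $T$ preserves the right side of (a), by the chain rule. Any other swap leaves the left side unchanged. Hence the product in (a) is derivably independent of the order.

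Now list $A\cap A'$ first, keeping the original order within it and within its complement. Summing out $T\setminus U$ from last to first leaves the factors for $U$. Their product is $Q_S[U]$, by (a) applied to $A\cap A'$. Finally, $\sum_{U_{>v}}Q_S[U]$ is the product of the factors of $U_{\le v}$, so the quotient in (c) is the factor of $v$. □

**Proof of Lemma 3**

Let $H$ be an $M$-hedge. If $S\subseteq M\setminus H$, then $H\subseteq T_S$, so no move from $S$ puts a hat on $H$. By induction, every position reachable from $\emptyset$ through subsets of $M$ has $T_S\supseteq H\supsetneq C$. Since $T_X=C$, the position $X$ is not reachable.

Now suppose there is no $M$-hedge. Starting from the given position, repeat the update
$$S\leftarrow M\setminus T_S \tag{2}$$
until $S$ stops growing. Each update that changes $S$ is a move $S\subsetneq S'$. Lemma 2(b) gives $Q_S[T_S]=Q_{S'}[T_S]$. Lemma 2(c), with $A'=\mathrm{An}_{S'}(C)$, then expresses $Q_{S'}[T_{S'}]$ in terms of this quantity.

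The final position $S^*$ satisfies $S^*=M\setminus T_{S^*}$. So $T_{S^*}$ would be an $M$-hedge unless it equals $C$. Hence $T_{S^*}=C$ and $X\subseteq S^*$. Lemma 2(b) gives $Q_X[C]=Q_{S^*}[C]$, which completes the derivation. □

**Remark**: For ordinary derivations in arbitrary diagrams, winning the games is always necessary. The appendix shows that it is not sufficient for every family $\mathcal H$.

## 4 Remarks on Efficiency

The game has exponentially many positions. However, if we restrict only *which* variables may receive hats, a greedy strategy decides it. Ordinary and extended derivations then have the same power in every diagram.

**Theorem 3** *For any diagram and any $X\subseteq M\subseteq V$, the following are equivalent.*

1. *$P_X(Y)$ has an ordinary derivation with hats only in $M$.*
2. *$P_X(Y)$ has an extended derivation with hats only in $M$.*
3. *No component of $D$ has an $M$-hedge.*
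4. *For every component $C$ of $D$, iteration (2), started at $\emptyset$, ends with $T_S=C$.*

*Condition 4 can be tested in time $O(|V|^2(|V|+|E|))$, where $E$ is the set of edges.*

For a singleton $X$, taking $M=X$ shows that auxiliary actions can be avoided exactly when no component $C$ of $D$ is joined to $X$ by a path of arcs among the ancestors of $C$ in $G$. Taking $M=V\setminus\{z\}$ decides whether every derivation must act on a given node $z\notin X$.

**Proof of Theorem 3**

Condition 1 implies 2 trivially. Condition 2 implies 3 by Theorem 2 and Lemma 3. Condition 3 implies 1 by Eq. (1) and Lemma 3 with $S=\emptyset$. The proof of Lemma 3 also shows that 3 and 4 are equivalent: an $M$-hedge stays inside $T_S$ throughout the iteration, and without one the iteration ends at $C$.

There are at most $|V|$ components, each needing at most $|V|$ updates. An update takes two graph searches. □

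## 5 Complexity Analysis

A bound on width behaves differently, because hats must be taken off to make room for others.

**Theorem 4** *Given $G,X,Y$ and $k$, deciding whether $P_X(Y)$ has an extended derivation of width at most $k$ is PSPACE-complete. It is decidable in polynomial time for each fixed $k$. Both statements also hold for ordinary derivations in fully mediated diagrams. Hardness holds even when $X$ and $Y$ are singletons and the front-door derivation has width $k+1$.*

**Theorem 5** *For every $n\ge1$ there is a diagram with $O(n^3)$ nodes and an effect of one node on another such that:*

1. *it has an ordinary derivation of width $n+2$ with five rule instances;*
2. *it has an ordinary derivation of width $n+1$;*
3. *every derivation of width at most $n+1$, ordinary or extended, contains at least $2^n$ instances of Rules 2 and 3.*

**Theorem 6** *Deciding whether $P_X(Y)$ has a derivation in which at most $k$ distinct variables ever receive hats is NP-complete.*

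All three follow from one construction. A *switch game* has a set $Z$ of switches, initially off, and a goal switch $x\in Z$. Each switch $z$ has a condition $\varphi_z$, which is a conjunction of clauses. A clause is a subset of $Z\setminus\{z,x\}$, and is satisfied when one of its members is on. A switch may be turned on or off whenever its condition holds. The game is *won with capacity $k$* if $x$ can be turned on with at most $k$ switches on at any time. Bennett's game is the case in which $\varphi_z$ requires all predecessors of $z$ in a directed acyclic graph.

Given a switch game and $k\ge1$, build a diagram on $Z$, a new node $y$, and the following additional nodes.

- For each $u\in Z\cup\{y\}$, add a *bundle* $R_u$ of $k$ nodes, each with an arrow to $u$.
- Draw arrows from $x$ to all of $R_y$, and from every other switch to all of $R_x$.
- For each $z$ and each clause $\{u_1,\dots,u_m\}$ of $\varphi_z$, add $k$ *chains*
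$$z\leftrightarrow e_1\leftrightarrow\cdots\leftrightarrow e_m\leftrightarrow y,$$
each with fresh interior nodes. Draw arrows from $e_j$ to all of $R_{u_j}$. An empty clause gives the arc $z\leftrightarrow y$.

The arrows are acyclic. Every arrow has an endpoint in a bundle, and bundle nodes have no arcs, so the diagram is fully mediated. The query is $P_x(y)$.

**Lemma 4** *In this diagram:*

*(a) $P_x(y)$ has a front-door derivation of width $k+1$ with five rule instances.*

*(b) In the game of $\{y\}$, let $S$ be a position with $|S|<k$ and $x\notin S$. A switch $z\notin S$ lies outside $T_S$ if and only if $S\cap Z$ satisfies $\varphi_z$.*

*(c) $P_x(y)$ has a derivation of width at most $k$ if and only if the switch game can be won with capacity $k$. This holds for both kinds of derivation.*

**Proof.** (a) Write $R=R_y$. Its nodes are the only children of $x$ and the only parents of $y$, and they have no other edges. Also, $y$ has no children. Rules 2 and 3 therefore give
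$$P_x(R)=P(R|x),\qquad P_x(y|R)=P_{\{x\}\cup R}(y)=P_R(y),$$
$$P_R(y|x)=P(y|x,R),\qquad P_R(x)=P(x).$$
These five instances yield the front-door formula.

(b) Every bundle has a node outside $S$. So $\mathrm{An}_S(y)$ contains every switch outside $S$, and it contains a chain node $e_j\notin S$ exactly when $u_j\notin S$. A path of arcs from $z$ to $y$ must be one of the chains of $z$.

If every clause of $\varphi_z$ meets $S$, each of these chains has a node outside $\mathrm{An}_S(y)$, and so $z\notin T_S$. If some clause misses $S$, one of its $k$ chains contains no node of $S$. That chain lies in $\mathrm{An}_S(y)$, and so $z\in T_S$.

(c) Here $D=R_y\cup\{y\}$, and its components are singletons. The game of each node of $R_y$ is won by the single move from $\emptyset$ to $\{x\}$. By Theorem 2, only the game of $\{y\}$ remains.

Take a winning play with at most $k$ hats, and split it into moves that change one node. Stop when $x$ first receives a hat. The smaller position of each move has fewer than $k$ nodes, so by (b) the intersections with $Z$ win the switch game.

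Conversely, by (b) a win in the switch game is a play that ends at a position containing $x$. Since $T_{\{x\}}=\{y\}$, at most one more move reaches $\{x\}$. □

The conditions $\varphi_z$ are monotone, but the capacity lets them express negation. Let $\gamma_1,\dots,\gamma_n$ be CNF formulas in bits $b_1,\dots,b_n$, where $\gamma_i$ does not mention $b_i$. Their *flip graph* on $\{0,1\}^n$ joins two vectors that differ only in bit $i$ whenever they satisfy $\gamma_i$. Fix a target vector $\beta$.

Take switches $t_1,o_1,\dots,t_n,o_n,x$ and capacity $k=n+1$. Let $\tilde\gamma_i$ be $\gamma_i$ with each literal $b_j$ replaced by $t_j$, and each literal $\neg b_j$ replaced by $o_j$. Define
$$\varphi_{o_i}=\text{true},\qquad \varphi_{t_i}=o_i\wedge\bigwedge_{j\ne i}(o_j\vee t_j)\wedge\tilde\gamma_i,\qquad \varphi_x=\bigwedge_{\beta_j=1}t_j\wedge\bigwedge_{\beta_j=0}o_j .$$
The *pattern* of a state is the vector that records which $t_j$ are on.

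**Lemma 5** *Under capacity $n+1$, the pattern changes only along edges of the flip graph, and $x$ can be turned on only at pattern $\beta$. The game can be won if and only if the flip graph connects $0$ to $\beta$.*

**Proof.** When $t_i$ changes, the smaller of the two states has at most $n$ switches on. By $\varphi_{t_i}$ it has one from each pair $\{o_j,t_j\}$, hence exactly one. So $o_j$ is on precisely when $t_j$ is off, and $\tilde\gamma_i$ has the value of $\gamma_i$ at the pattern. Likewise, just before $x$ is turned on, the state consists of exactly the $n$ switches in $\varphi_x$.

Conversely, follow a path in the flip graph. Before flipping bit $i$, turn off all the $o_j$. Then turn on $o_i$, together with each $o_j$ for which $t_j$ is off. Now change $t_i$. At most $n+1$ switches are ever on. At pattern $\beta$, set each $o_j$ opposite to $t_j$ in the same way, and turn on $x$. □

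**Proof of Theorem 4**

By Theorem 2, each problem reduces to reachability among positions of size at most $k$, and moves can be recognized in polynomial time. This gives the bound for fixed $k$, and membership in PSPACE by Savitch's theorem.

For hardness we use the following result of [Gopalan *et al.*, 2009]. Given a 3-CNF formula $\psi$ and two satisfying assignments, it is PSPACE-complete to decide whether they are connected by single-bit changes through satisfying assignments.

After negating variables, we may call the two assignments $0$ and $\beta$. Put $\gamma_i=\psi|_{b_i=0}\wedge\psi|_{b_i=1}$. The edges of the flip graph are then exactly the permitted changes. Lemmas 4 and 5 complete the reduction. □

**Proof of Theorem 5**

Let $\gamma_1$ be true, and let $\gamma_i=b_{i-1}\wedge\bigwedge_{j<i-1}\neg b_j$ for $i>1$. The flip graph is the reflected Gray code, a single path through all $2^n$ vectors from $0$ to $\beta=(0,\dots,0,1)$. The switch conditions have total size $O(n^2)$, so the diagram has $O(n^3)$ nodes. Parts 1 and 2 follow from Lemmas 4 and 5.

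For part 3, take the play for $\{y\}$ supplied by part 3 of Theorem 2, and stop it when $x$ first receives a hat. If a move changes some $t_i$ or $x$, Lemma 4(b) shows that its smaller position contains $n$ switches. The move therefore changes that node alone. By Lemma 5, the play crosses all $2^n-1$ edges of the path, and one further move adds $x$. These are $2^n$ distinct moves, so they come from distinct rule instances. □

**Proof of Theorem 6**

By Theorem 3, the set $M$ of variables that receive hats is a certificate that can be checked in polynomial time.

For hardness, take an instance of HITTING SET [Karp, 1972] with budget $k-1$. Make each element a switch whose condition is true, and let the given sets be the clauses of $\varphi_x$. If at most $k$ variables receive hats, the derivation has width at most $k$. By Lemma 4(c) there is then a hitting set of size at most $k-1$. Conversely, given such a set $L$, all the games can be won using subsets of $L\cup\{x\}$, and Theorem 2 supplies the derivation. □

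## 6 Conclusions

The auxiliary actions in a do-calculus derivation are often forced by the diagram. We can decide in polynomial time whether a given set of variables supplies enough of them. Using few of them at a time is much harder. Already for front-door effects, which satisfy Condition 4 of Galles and Pearl, a derivation of minimum width may have to carry out an exponentially long reversible computation. A proof search that caps the number of hats can therefore miss a five-step derivation and leave only exponentially long ones.

Our lower bounds hold for both kinds of derivation in all diagrams. For ordinary derivations, we have characterized the minimum width exactly only in fully mediated diagrams. We do not know whether the ordinary and extended minimum widths can differ in other diagrams.

## 7 Appendix

The hypothesis in part 2 of Theorem 2 cannot simply be dropped. Consider the diagram with arrows
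$$p\to h\to m\to x\to y,\qquad w\to r\to x,\qquad w\to z\to x,$$
and arcs $p\leftrightarrow y$, $p\leftrightarrow w$, $p\leftrightarrow z$, $h\leftrightarrow x$, $w\leftrightarrow x$, $w\leftrightarrow y$. Let $\mathcal H$ consist of the subsets of $\{m,z\}$ and of $\{r,z,x\}$. The only game for $P_x(y)$ is won by
$$\emptyset,\ \{m\},\ \{m,z\},\ \{z\},\ \{r,z\},\ \{r,z,x\},\ \{x\}.$$
We show that there is nevertheless no ordinary derivation within $\mathcal H$.

Let all variables take values $\pm1$. Under every $S\in\mathcal H$, let the unhatted variables outside $N=\{p,x,y\}$ be uniform and independent of everything else. Give the unhatted variables of $N$ the following density relative to the uniform distribution, with $a=1/2$ and $b\in\{0,1/2\}$.

| Hat set | Density |
|---|---|
| $x,z\notin S$ | $1+apx$ |
| $z\in S,\ x\notin S$ | $(1+apx)(1+bpy-abxy)=1+apx+b(1-a^2)py$ |
| $x\in S$ | $1+bpy-abxy$ |

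The hat-free distribution does not depend on $b$, whereas $P_x(y)=(1-abxy)/2$ does. It remains to check the rule instances within $\mathcal H$. We may assume that $A$ meets $N$, since otherwise both sides are uniform. Each walk below is cut at its first node in $A$, and Lemma 1 is applied.

**Rule 1.** No two unhatted nodes of $N$ can be separated. The pairs $p,y$ and $x,y$ are adjacent. For $p,x$, use $p\to h\leftrightarrow x$ if $m\notin S$, and $p\leftrightarrow w\leftrightarrow x$ if $m\in S$. Thus $Z$ misses $N$, and the instance holds.

**Rules 2 and 3.** If $S$ and $S\cup Z$ use the same row of the table, the instance holds. Three cases remain.

*Case 1: $z\in Z$ and $x\notin S\cup Z$.* The first two rows agree once $p$ or $y$ is summed out. If both lie in $A\cup W$, the walk $F_z\to z\leftrightarrow p\leftrightarrow y\leftarrow x$ excludes both rules.

*Case 2: $x\in Z$, Rule 3.* If $y\in A\cup W$, the walk $F_x\to x\to y\leftrightarrow p$ excludes the rule. Otherwise both sides are uniform.

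*Case 3: $x\in Z$, Rule 2.* Here $m\notin S$. The walk $F_x\to x\leftrightarrow h\leftarrow p\leftrightarrow y$ excludes the rule unless $p\in W$, in which case $y\in A$. The walk $F_x\to x\leftrightarrow w\leftrightarrow y$ then excludes it unless $S=\{r,z\}$. For that set, both sides equal $(1+bpy-abxy)/2$ times the same uniform factor.

Both interpretations therefore satisfy every ordinary derivation within $\mathcal H$, so no such derivation can remove the hat from $P_x(y)$. □
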